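# Minimax Classification of Functional Data under Modular Structures of Infinite Depth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the classification of non-Gaussian multi-dimensional functional data when the log density ratio is built from infinitely many smooth, locally connected modules. The depth may be infinite, every score may matter, and the scores may be arbitrarily dependent. For every stable architecture we bound the minimax excess misclassification risk by an explicit function of the influences of the modules on the output. The bound is sharp up to logarithms whenever the modules have equally many arguments and each reads a score of its own. A sparse ReLU network trained with the hinge loss attains it without knowing the architecture. For $t$-variate modules of smoothness $\beta>1$ and noise exponent $\alpha$, the exponent of the rate is never below $(1+\alpha)/\{2+\alpha+\max(2,t/\beta)\}$. Thus, if $t\ge2\beta$, an infinite hierarchy has the same exponent as a single module. Uniform approximation cannot give these rates, and we construct the networks by linearization and multilevel sampling of paths instead.

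*Key words and phrases:* Functional classification; Infinite depth; Minimax excess misclassification risk; Modular structure; Multilevel Monte Carlo.

## 1 Introduction

A curve or an image has infinitely many scores in any basis, and each of them may carry information about its class. In a brain image, for instance, fine details combine into local patterns, and these combine into larger ones across all scales. A basic question in functional data analysis is which structures allow such information to be learned at a polynomial rate.

Classical functional classifiers use projections, Gaussian models or independent scores [5, 6, 21]. Under smoothness alone the rates are logarithmic [14]. Wang, Cao and Shang [20] proposed to overcome infinite dimensionality by assuming that the log density ratio is a composition of locally connected modules, in the spirit of [17]. They obtained the rate $n^{-\beta(1+\alpha)/\{\beta(2+\alpha)+t\}}$, up to logarithms, for their functional deep neural network (FDNN) classifier. Their architecture has finitely many modules, so each truncated log density ratio involves a bounded number of scores.

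Later work admits infinitely many scores by changing the structure. Wang, Tian and Cao [22] single out the above restriction and assume instead that the smoothness in the $j$th score grows polynomially in $j$, as in [16]. Jiao and McKeague [11] use sums of products of univariate functions. The compositional results in [10, 15, 23] concern finite depth, with bounds that deteriorate as the hierarchy grows. Nagler and Langer [15] remark that contraction improves this dependence. These results do not decide whether modular structure itself overcomes infinite dimensionality.

In this paper we answer that question. We allow any infinite acyclic architecture that is *stable*, meaning that the total influence on each module is bounded. The wiring then affects the minimax rate only through the ordered influences $w_{(1)}\ge w_{(2)}\ge\cdots$ of the modules on the output. If $w_{(m)}\asymp m^{-s}$, the rate is, up to logarithms,

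$$
n^{-\frac{\beta(1+\alpha)}{\beta(2+\alpha)+t}}+n^{-\frac{(s-1/2)(1+\alpha)}{(s-1/2)(2+\alpha)+1}}. \tag{1}
$$

The usual analysis approximates every module uniformly. It cannot do better than (1) with $s-1$ in place of $s-1/2$, and so it degenerates as $s\downarrow1$. The true exponent stays positive up to this boundary. On regular trees, uniform consistency fails at the boundary itself.

For linear combinations, the gain of $1/2$ is familiar from Maurey's sampling argument and its refinements [13]. The difficulty is to keep it through infinitely many nonlinear layers, each of which turns sampling noise into bias. Losing even a constant factor per layer would change the exponent. Our construction draws on path sampling [2, 7], multilevel Monte Carlo [8] and its fixed-point versions [3], and the linearization of a smooth recursion used for planning in [9]. The key step is a pilot approximation of polylogarithmic size per module. It makes the remaining nonlinearity small enough to absorb all the losses of the recursion.

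Section 2 fixes the setting and Section 3 defines the classifier. Section 4 states the results, Section 5 gives three examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Functional Bayes classifier with infinitely many scores

Let $X$ be a random element of $L^2([0,1]^d)$ and let $Y$ be uniform on $\{-1,1\}$. As in the theory of [20], an orthonormal basis $(\psi_j)$ is given. Fix positive square-summable scales $\tau_j$ and put

$$
\xi_j=\langle X,\psi_j\rangle,\qquad x_j=\tfrac12+\tfrac1\pi\arctan(\xi_j/\tau_j),\qquad x=(x_1,x_2,\ldots).
$$

Let $P_k$ be the law of $x$ given $Y=k$, and let $Q^*=\log(dP_1/dP_{-1})$. Then $\mathbb E(Y\mid X)=\tanh(Q^*/2)$, and the Bayes classifier is $G^*=\operatorname{sign}Q^*$, with $\operatorname{sign}0=1$. A classifier $\widehat G$ trained on $n$ independent copies of $(X,Y)$ has excess risk

$$
\mathcal E(\widehat G)=\mathbb P\{\widehat G(X)\ne Y\}-\mathbb P\{G^*(X)\ne Y\}.
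$$

## 3 Sparse functional deep neural network classifier

The *size* of a feedforward ReLU network is its number of nonzero weights and shifts. Consider networks with inputs $x_1,\ldots,x_J$, at most $D$ hidden layers, width and size at most $S$, and parameters in $[-1,1]$. Let $\mathcal F(D,J,S)$ consist of their outputs, clipped to $[-1,1]$. We use a sparse version of the data-splitting procedure of [20].

- **Step 1.** Split the sample into parts $\mathcal I_1,\mathcal I_2$, with $|\mathcal I_1|=\lfloor0.8n\rfloor$.
- **Step 2.** For each $D,S\le n$ and $J\in\{2,4,\ldots,2^n\}$, minimize $\sum_{i\in\mathcal I_1}\{1-Y_if(x^{(i)})\}_+$ over $\mathcal F(D,J,S)$.
- **Step 3.** Among the signs of these minimizers, let $\widehat G^{\rm net}$ be one with the fewest errors on $\mathcal I_2$.

The procedure uses none of the model parameters introduced next.

## 4 Minimax optimality at infinite depth

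Fix $t\ge2$, $\beta>1$, $K\ge1$ and $a_0\in(0,1]$, and put $\gamma=t/\beta$.

An *architecture* is a finite or countable directed acyclic graph $V$, all of whose vertices can be reached from an output vertex $o$. Each vertex $v$, called a module, has a set ${\rm ch}(v)$ of children and a set $I(v)\subset\mathbb N$ of scores, with $|{\rm ch}(v)|+|I(v)|\le t$. Children and scores may be shared. Each edge has a *gain* $a_{vu}\ge a_0$, and $a_{vu}=0$ for $u\notin{\rm ch}(v)$. Arbitrarily weak dependence is expressed by long paths. Write

$$
A=(a_{vu}),\qquad W=\sum_{k\ge0}A^k,\qquad w_v=W_{ov}.
$$

We call $w_v$ the *influence* of $v$. Let $(w_{(m)})$ be the nonincreasing rearrangement of the influences, padded with zeros if $V$ is finite.

**Assumption 1** (Stability). For some $\Lambda\ge2$, $\sum_uW_{vu}\le\Lambda$ for all $v$.

Every finite architecture is stable. So is every architecture satisfying the Dobrushin-type condition $\sup_v\sum_ua_{vu}<1$.

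Let $\mathcal G$ be the class of functions $Q(x)=z_o$ obtained from a system

$$
z_v=g_v\big(x_{I(v)},z_{{\rm ch}(v)}\big),\qquad v\in V, \tag{2}
$$

where each $g_v$ has $\beta$-Hölder norm at most $K$ and $|\partial g_v/\partial z_u|\le a_{vu}$. The norm is that of [17] and includes the supremum norm. The child arguments range over $\mathbb R$. Under Assumption 1, (2) has a unique solution (Lemma A.1).

**Assumption 2** (Noise condition). For some $\alpha\ge0$, $\mathbb P\{|\tanh(Q^*/2)|\le y\}\le C_0y^\alpha$ for all $y>0$.

**Assumption 3** (Ordering of the scores). For some $\varrho>0$ and all $J\ge1$, the modules that read a score of index greater than $J$ have total influence at most $C_0J^{-\varrho}$.

Assumption 2 is that of [20]. Assumption 3 only ensures that polynomially many scores suffice, and $\varrho$ may be arbitrarily small.

Let $\mathcal P$ be the class of distributions with $Q^*\in\mathcal G$ that satisfy Assumption 2. Call an architecture *full* if $|V|\ge2$ and every module has exactly $t$ arguments, including a designated score of its own that no other module reads.

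Define

$$
H(\epsilon)=\sup_{m\ge1}\,m\,\varphi\Big(\frac{\sqrt m\,w_{(m)}}{\epsilon}\Big),\qquad
\varphi(y)=\begin{cases}y^2,&y\le1,\\ y^\gamma,&y>1.\end{cases}
$$

This function is continuous and decreasing. Let $\epsilon_n$ be the solution of $H(\epsilon)=n\epsilon^{2+\alpha}$.

**Theorem 4.1.** *Suppose Assumptions 1 and 3 hold. There are positive constants $c,C,n_0$, depending only on $t,\beta,K,a_0,\Lambda,\alpha,C_0,\varrho$, such that the following hold for $n\ge n_0$.*

*(i) If the architecture is full, $C_0\ge3^\alpha$, and $K$ exceeds a constant $K_0(t,\beta,\Lambda)$, then*
$$\inf_{\widehat G}\sup_{\mathcal P}\mathcal E(\widehat G)\ge c\,\epsilon_n^{1+\alpha}.$$

*(ii) For every architecture, full or not,*
$$\sup_{\mathcal P}\mathcal E(\widehat G^{\rm net})\le\epsilon_n^{1+\alpha}\log^Cn.$$

The constants do not depend on the graph, which may therefore change with $n$. The lower bound already holds for populations that have mean zero and share the Karhunen–Loève basis $(\psi_j)$. For a fixed finite graph, $H(\epsilon)\asymp\epsilon^{-\gamma}$, and we recover the exponent of [20].

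**Corollary 4.2.** *Suppose Assumptions 1 and 3 hold.*

*(i) For every architecture and $n\ge n_0$,*
$$\sup_{\mathcal P}\mathcal E(\widehat G^{\rm net})\le n^{-\frac{1+\alpha}{2+\alpha+\max(2,t/\beta)}}\log^Cn.$$

*(ii) If $w_{(m)}\asymp m^{-s}$, then $\epsilon_n^{1+\alpha}$ has order (1). The first term dominates if $s\ge1/2+\beta/t$, and the second otherwise.*

The upper bound rests on the following approximation theorem.

**Theorem 4.3.** *Under Assumption 1 there are $C,\epsilon_0>0$, depending only on $t,\beta,K,a_0,\Lambda$, with the following property. Let $Q\in\mathcal G$, let $\mu$ be any probability measure on $[0,1]^{\mathbb N}$, let $\epsilon\le\epsilon_0$, and put $\ell=\log(1/\epsilon)$. Some ReLU network $f$ with parameters in $[-1,1]$, depth at most $\ell^C$ and size at most $H(\epsilon)\ell^C$ satisfies*
$$\mu\{|f-Q|>\epsilon\}\le e^{-\ell^2}.$$

The next result shows that neither the exceptional set nor stability can be removed. For an unstable architecture, we define $\mathcal G$ using only systems with finitely many nonzero $g_v$.

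**Proposition 4.4.** *Let $K$ and $C_0$ be sufficiently large.*

*(i) For a full stable architecture with $w_{(m)}\asymp m^{-s}$, the metric entropy of $\mathcal G$ in the supremum norm is at least $c\epsilon^{-1/(s-1)}$ for small $\epsilon$.*

*(ii) Consider the infinite tree in which each module has $b$ children of gain $a$ and a score of its own. It is stable if and only if $ab<1$. If $ab\ge1$, the minimax excess risk does not tend to zero.*

*(iii) For every $s>1$ and $0<\kappa<1/(s-1)$, there are a $t$ and an unstable architecture with $w_{(m)}\le Cm^{-s}$ whose minimax excess risk is at least $cn^{-(1+\alpha)/(2+\alpha+\kappa)}$, for each $\beta>1$.*

By (iii), the decay of the influences does not by itself guarantee (1). This is a real difference between deep compositions and sums.

## 5 Examples

Below, linear functions of the children are cut off smoothly outside their range. In the first two examples we claim upper bounds only, for any $\alpha$ for which Assumption 2 holds. It always holds with $\alpha=0$.

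### 5.1 Student's $t$ data with infinitely many informative scores

Given $Y=k$, let the $\xi_j/\tau_j$ be independent $t_\nu$ variables, $\nu>2$, with locations $|\mu_{kj}|\le j^{-s}$, $s>1$. Put $\vartheta=\pi(x_j-1/2)$. The $j$th log density ratio is a multiple of the difference between the values of

$$\log\{\nu\cos^2\vartheta+(\sin\vartheta-\mu\cos\vartheta)^2\}$$

at $\mu=\mu_{\pm1,j}$. Hence $Q^*=\sum_jj^{-s}f_j(x_j)$, where the $f_j$ have uniformly bounded derivatives of each order. We have $Q^*=z_1$ for

$$z_j=(2^{\lfloor\log_2j\rfloor}/j)^sf_j(x_j)+2^{-s}(z_{2j}+z_{2j+1}).$$

This tree is stable and $w_{(m)}\asymp m^{-s}$. Since $\beta$ is arbitrary, the excess risk is at most the second term of (1), up to logarithms.

### 5.2 Hidden Markov trees

Hidden Markov trees are a standard non-Gaussian model for wavelet coefficients [4]. Index the scores by the dyadic cubes of $[0,1]^d$, from coarse to fine. Each cube has a hidden sign, and the sign of the root is $Y$. A cube $u$ copies the sign of its parent with probability $(1+\theta_u)/2$, where $|\theta_u|\le a<2^{-d}$. Given the signs, the scores are independent, with log likelihood ratios $f_v(x_v)$ in a Hölder ball. Bayes' formula gives

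$$z_v=f_v(x_v)+\sum_{u\in{\rm ch}(v)}2\operatorname{artanh}\{\theta_u\tanh(z_u/2)\}.$$

The $k$th iterate from zero is the log density ratio of the first $k$ scales. The derivatives in $z_u$ are at most $a$, so the iterates converge uniformly and $Q^*=z_o$. The bound (1) holds with $t=2^d+1$ and $s=d^{-1}\log_2(1/a)$. Here every layer is nonlinear.

### 5.3 Pyramids with overlapping windows

Attach a module and a score to each dyadic cube of the torus. The children of a cube are the cubes of the next scale that lie in its concentric double. They share a total gain $a<1$ equally. Give the root additional scores, so that the architecture is full with $t=4^d+1$. A module at scale $k$ has influence $(a2^{-d})^k$. The minimax rate is therefore, up to logarithms,

$$n^{-(1+\alpha)/(2+\alpha+\kappa)},\qquad\kappa=\max\Big\{\frac t\beta,\ \frac{2d}{d+2\log_2(1/a)}\Big\}.$$

## 6 Conclusion

Stable modular structure overcomes the infinite dimensionality of functional data. Its statistical price is determined by the influences of the modules, and one sparse network classifier adapts to all stable architectures.

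The results assume a known basis, fully observed functions and global minimization of the hinge loss, and the logarithmic factors are not optimized. The proof uses $\beta>1$ in an essential way. Infinite hierarchies of merely Lipschitz modules remain open.

## Appendix: Proofs

Constants $c,C$ may change from line to line. Inequalities and absolute values for vectors and matrices are entrywise.

### A.1 Preliminaries

We use three facts from [17, Theorem 5, Lemma A.2 and Lemma 5].

- **(F1)** A function in a $\beta'$-Hölder ball on a fixed cube of dimension at most $t$ can be uniformly approximated within $h\le1$ by a network of depth $C\log(2/h)$ and size $Ch^{-t/\beta'}\log(2/h)$.
- **(F2)** The product of two bounded numbers can be computed within $h$ by a network of size $C\log(2/h)$.
- **(F3)** $\mathcal F(D,J,S)$ has a uniform $1/n$-net of log-cardinality at most $CS\{D\log(2S)+\log(nJ)\}$.

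Since $w_{(1)}\ge1$ and $mw_{(m)}\le\Lambda$, we have

$$
\epsilon^{-\gamma}\le H(\epsilon)\le(\Lambda/\epsilon)^{\max(2,\gamma)},\qquad\epsilon\le1. \tag{3}
$$

Write (2) as $z=g(x,z)$, and put $\rho=1-1/\Lambda$.

**Lemma A.1.** *System (2) has a unique solution $z$. The $k$th iterate of $g(x,\cdot)$ from zero is within $K\Lambda\rho^k$ of $z$. If a bounded vector $y$ satisfies $|y-g(x,y)|\le e$, then $|y-z|\le We$.*

*Proof.* The vector $r=W\mathbf1$ satisfies $1\le r\le\Lambda$ and $Ar=r-\mathbf1\le\rho r$. Hence $A^k\mathbf1\le\Lambda\rho^k$. Since $|g(x,y)-g(x,y')|\le A|y-y'|$, some iterate of $g(x,\cdot)$ is a contraction of $\ell^\infty(V)$. Together with $|z|\le K$, this gives the first two claims. For the last, iterate $|y-z|\le e+A|y-z|$. ∎

Stop the iteration after $O(\log(2/h))$ steps, and approximate each of the resulting modules within $h/(2\Lambda)$ by (F1), clipping at $\pm K$. Lemma A.1 then gives a crude bound.

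- **(F4)** Every $z_v$ can be uniformly approximated within $h\le1$ by a network of size $Ch^{-C}$.

### A.2 Proof of Theorem 4.3

Let $L=\lceil C_1\ell\rceil$, where $C_1\ge2$ is so large that $K\Lambda\rho^L\le\epsilon/2$ and $\Lambda/\epsilon\le2^L$. By the choice of $\epsilon_0$, we may assume that $L$ exceeds any given constant.

We will build a network of depth $L^C$ with skip connections, linear units and coefficients up to $e^{CL}$. It can be put in layered form with parameters in $[-1,1]$ at the cost of a factor $L^C$ in depth and size. To do so, carry values forward by $y=y_+-(-y)_+$, and produce large coefficients by repeated doubling.

**Step 1: Reduction to $L$ layers.** Replace $Q$ by the output of the $L$th iterate from zero, at a cost of $\epsilon/2$. This output is computed by an architecture with modules $(v,k)$, where $0\le k<L$ and $(A^k)_{ov}>0$. It has at most $t^L$ modules and is stable with the same $\Lambda$.

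The influence of $(v,k)$ is $(A^k)_{ov}\le w_v$. The $m$th largest influence is thus at most $w_{(\lceil m/L\rceil)}$, and $H$ increases by at most a factor $L^C$.

From now on all notation refers to this finite architecture. Since $A^L=0$,

$$
WA\le W,\qquad W^2=\sum_{k<L}(k+1)A^k\le LW. \tag{4}
$$

**Step 2: Allocation of accuracy.** If $\gamma\ge2$, set $b_v=1$ and $N=(\Lambda/\epsilon)^\gamma$. If $\gamma<2$, set

$$
q=\frac{2\gamma}{2+\gamma},\qquad\sigma_v=\frac{w_v}{\delta},\qquad b_v=\min(1,\sigma_v^{q-1}),\qquad N=\sum_v\min(\sigma_v,\sigma_v^q),
$$

where $\delta>0$ solves $\delta^2N=\epsilon^2$. A solution exists because $\delta^2N$ increases continuously from $0$ to $\infty$.

In both cases put $r=Wb$. Then

$$
b\le r\le\Lambda,\qquad r=b+Ar,\qquad r\le Wr\le Lr. \tag{5}
$$

We claim that

$$
N\le L^CH(\epsilon),\qquad r_o^2/\epsilon^2\le N,\qquad\sum_{v:\,b_v<1}b_v^{-\gamma}\le N, \tag{6}
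$$

and that, whenever $1\le2^j\le\Lambda/\epsilon$,

$$
\sum_u\min\Big\{1,\frac{r_ow_ur_u}{4^j\epsilon^2}\Big\}(2^{-j}r_u)^{-\gamma}\le CN. \tag{7}
$$

Suppose $\gamma\ge2$. Then (6) follows from (3). Since $1\le r_u\le\Lambda$, the sum in (7) is at most $2^{j(\gamma-2)}\Lambda^2\epsilon^{-2}\le N$.

Suppose $\gamma<2$. Then $r_o=\sum_vw_vb_v=\delta N$, so $r_o^2/\epsilon^2=N$ and $r_o/\epsilon^2=1/\delta$. The third part of (6) follows from $\gamma(1-q)\le q$.

For the first part, note that $\sum_{m\le|V|}1/m\le CL$. Hence some $m$ satisfies $N/m\le CL\min(\sigma_{(m)},\sigma_{(m)}^q)$. With $y=\sqrt m\,w_{(m)}/\epsilon$, we have $\sigma_{(m)}=y\sqrt{N/m}$. Solving the two resulting inequalities for $N/m$ gives

$$N/m\le CL^2\min(y^2,y^\gamma)=CL^2\varphi(y).$$

For (7), put $h=2^{-j}r_u\le\Lambda$. The $u$th term is at most $\min(1,h^2\sigma_u/b_u)h^{-\gamma}$. If $\sigma_u\le1$, this is at most $\Lambda^2\sigma_u$. If $\sigma_u>1$, it is at most $(\sigma_u/b_u)^{\gamma/2}=\sigma_u^q$. This proves the claims.

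By (3) and (6), we also have $r_v\ge b_v\ge e^{-CL}$.

**Step 3: Pilot and linearization.** Put $\lambda=L^{-5}$ and $\eta=L^{-6/\min(\beta-1,1)}$. Define pilot networks $\bar z_v$ from the leaves upward.

- If $b_v=1$, use (F4) with accuracy $\eta$.
- If $b_v<1$, approximate $g_v$ within $\eta b_v$, and apply this approximation to $x$ and the pilots of the children.

Here and below, modules are approximated for child arguments in $[-K-1,K+1]$. By induction and $r=b+Ar$,

$$|\bar z-z|\le\eta r\quad\text{for every }x.$$

The derivative $\partial_ug_v=\partial g_v/\partial z_u$ is Hölder of order $\min(\beta-1,1)$. By (F1), (F4) and clipping, there are networks $B_{vu}(x)$ of size $L^C$ with

$$|B_{vu}|\le a_{vu},\qquad|B_{vu}-\partial_ug_v(x,z)|\le CL^{-6}.$$

Define

$$\Psi(y)=g(x,y)-\bar z-B(y-\bar z),\qquad R=\sum_{k<L}B^k.$$

Since $\Psi(z)=(I-B)(z-\bar z)$, we obtain

$$
z=\bar z+R\Psi(z),\qquad|R|\le W,\qquad|\Psi(z)|\le2\eta r. \tag{8}
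$$

If $h\le\Lambda$ and $|y_u-z_u|\le\eta h/a_0$ for all $u\in{\rm ch}(v)$, the mean value theorem gives

$$
|\Psi_v(y)-\Psi_v(z)|\le CL^{-6}\eta h\le\lambda\eta h/2. \tag{9}
$$

**Step 4: The random network.** From the leaves upward we define networks $F_v^j$ and $Z_v^k$, for $0\le j,k\le L$, with the aim that

$$
|F_v^j-\Psi_v(z)|\le\lambda\eta2^{-j}r_v,\qquad|Z_v^k-z_v|\le\eta2^{-k}r_v. \tag{10}
$$

All products below have at most $L+1$ factors, and these are bounded as long as (10) holds for the networks defined earlier. By (F2), we compute each product within $e^{-L^2}$ at cost $L^C$.

*Definition of $F_v^j$.* For $u\in{\rm ch}(v)$, let $k(u)$ be the least integer $k\ge0$ with $2^{-k}r_u\le2^{-j}r_v/a_0$. By (5), $a_0r_u\le r_v$, so $k(u)\le j$. If $k(u)\ge1$, minimality gives $2^{k(u)}<2^{j+1}a_0r_u/r_v$, and hence

$$
4^{k(u)}/r_u\le4a_{vu}\,4^j/r_v. \tag{11}
$$

Let $F_v^j$ be $\Psi_v$ evaluated at the $Z_u^{k(u)}$, with $g_v$ replaced by a network of accuracy $\lambda\eta2^{-j}r_v/4$. Put

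$$\Delta_v^0=F_v^0,\qquad\Delta_v^j=F_v^j-F_v^{j-1}\quad(j\ge1).$$

*Definition of $Z_v^k$.* Set $Z_v^0=\bar z_v$. For a directed path $\pi$ from $v$ to $u$, possibly of length zero, let $a_\pi$ and $B_\pi$ be the products of the entries of $A$ and $B$ along $\pi$. Draw $\pi$ with probability $a_\pi r_u/(Wr)_v$. This law does not depend on $x$. The variable

$$
(Wr)_v\,\frac{B_\pi}{a_\pi}\,\frac{\Delta_u^j}{r_u} \tag{12}
$$

has mean $(R\Delta^j)_v$ over $\pi$.

Let $p$ be the integer with $4L\le2^p<8L$. For $k\ge1$, put

$$m_{k0}=L^64^k,\qquad m_{kj}=4^{k-j-p}\quad(1\le j\le k-p),$$

and $m_{kj}=0$ otherwise. Define $Z_v^k$ as $\bar z_v$ plus the sum, over $0\le j\le(k-p)_+$, of the average of $m_{kj}$ copies of (12). All paths are drawn independently.

The networks $\Delta_u^j$ in (12) depend only on paths drawn at strict descendants of $v$. The construction is therefore well defined, and its depth is at most $L^C$.

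**Step 5: Accuracy.** Fix $x$, and suppose that (10) holds at all strict descendants of $v$. By (9), its first part holds at $v$. Thus, at $v$ and its descendants,

$$|\Delta^0|\le3\eta r,\qquad|\Delta^j|\le3\lambda\eta2^{-j}r\quad(j\ge1).$$

By (5), the variable (12) is bounded by $M_0=3L\eta r_v$ for $j=0$, and by $M_j=3L\lambda\eta2^{-j}r_v$ for $j\ge1$.

Condition on the paths drawn below $v$. By Hoeffding's inequality, the $j$th average is within $LM_j/\sqrt{m_{kj}}$ of its mean, except with probability $2e^{-L^2/2}$. The means sum to $(RF^{(k-p)_+})_v$.

Now compare $Z_v^k$ with (8). In units of $\eta2^{-k}r_v$, the errors are bounded as follows.

- The bias is at most $2^pL\lambda\le8L^{-3}$.
- The fluctuation for $j=0$ is at most $3/L$.
- Each of the at most $L$ other fluctuations is at most $3L^2\lambda2^p\le24L^{-2}$.
- The errors in the products total at most $e^{CL-L^2}$.

Their sum is less than one, so (10) holds at $v$. A union bound over the first failure shows that, for each $x$, (10) holds everywhere except with probability at most

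$$2t^L(L+1)^2e^{-L^2/2}\le e^{-L^2/3}.$$

Let $k_*$ be the least $k\ge0$ with $2^{-k}r_o\le2\epsilon$, and take $f=Z_o^{k_*}$. If $k_*\ge1$, then $2^{k_*}<r_o/\epsilon\le\Lambda/\epsilon\le2^L$. Under (10), $|f-z_o|\le2\eta\epsilon\le\epsilon/2$.

**Step 6: Size.** We keep only the subnetworks needed for $f$. The pilots with $b_v<1$, together with those of their children, cost at most $L^CN$ by (F1), (F4) and (6). This settles the case $k_*=0$, so assume $k_*\ge1$.

Expand the recursion from $Z_o^{k_*}$, counting calls with multiplicity. Let $\nu_k(v)$ and $c_j(v)$ be the expected numbers of calls to $Z_v^k$ and $F_v^j$. Define the row vector

$$\theta_v=\sum_{k\ge1}4^k\nu_k(v)/r_v.$$

A call to $Z_v^k$ makes $m_{kj}+m_{k,j+1}$ calls to networks $F^j$. Each of them goes to $u$ with probability $W_{vu}r_u/(Wr)_v\le W_{vu}r_u/r_v$. The number of calls to $Z_v^k$ depends only on paths drawn at strict ancestors of $v$, so it is independent of the paths drawn at $v$. Consequently

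$$
c_0(u)\le2L^6(\theta W)_ur_u,\qquad c_j(u)\le2\cdot4^{-j-p}(\theta W)_ur_u\quad(j\ge1). \tag{13}
$$

The networks $F^0$ call no $Z^k$ with $k\ge1$. Let $e_o$ be the unit row vector at $o$. Then (11) and (13) give

$$\theta\le\frac{r_o}{\epsilon^2}e_o+8L4^{-p}\,\theta WA\le\frac{r_o}{\epsilon^2}e_o+\frac1{2L}\theta WA.$$

Multiply on the right by $W$ and use (4). This yields $\theta W\le r_o\epsilon^{-2}w+\frac12\theta W$. All entries are finite, so $\theta W\le2r_o\epsilon^{-2}w$, and

$$
c_j(u)\le4L^6\,\frac{r_ow_ur_u}{4^j\epsilon^2}\qquad(j\ge0). \tag{14}
$$

By (5), (6) and (14), the expected total number of calls is at most $CL^7N$. Each call requires $L^C$ parameters for path factors, products and crude pilots.

It remains to count the approximations of the $g_u$. Each $F_u^j$ is built at most once, and only for $j\le k_*$. It is needed with probability at most $\min\{1,c_j(u)\}$, and its approximation of $g_u$ has size at most $L^C(2^{-j}r_u)^{-\gamma}$. By (7) and (14), these have expected total size at most $L^CN$.

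Thus the expected size of $f$ is at most $L^CH(\epsilon)$. By Fubini's theorem and Step 5, the expected $\mu$-measure of the exceptional set is at most $e^{-L^2/3}$. By Markov's inequality, some realization exceeds neither bound by more than a factor three. Since $3e^{-L^2/3}\le e^{-\ell^2}$, the theorem follows. ∎

### A.3 Proof of Theorem 4.1(ii)

For $f$ with values in $[-1,1]$, the hinge loss equals $1-Yf$, and the excess hinge risk is

$$\mathcal R(f)=\mathbb E\{Y(G^*-f)\}=\mathbb E\{|\tanh(Q^*/2)|\,|G^*-f|\}.$$

The excess misclassification risk of $\operatorname{sign}f$ is $\mathcal R(\operatorname{sign}f)/2\le\mathcal R(f)$. The next lemma is standard; compare [12].

**Lemma A.2.** *Let a class of $[-1,1]$-valued functions have a uniform $1/n$-net of log-cardinality at most $M$, where $M\ge1$. Under Assumption 2, an empirical hinge risk minimizer based on $n$ observations satisfies*
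$$\mathbb E\,\mathcal R(\widehat f)\le3\inf_f\mathcal R(f)+C(M/n)^{(1+\alpha)/(2+\alpha)}.$$

*Proof.* We may assume $M\le n$. For every $y>0$, $\mathbb E|G^*-f|\le\mathcal R(f)/y+2C_0y^\alpha$. Hence $Y(G^*-f)$ has variance at most $C\mathcal R(f)^{\alpha/(1+\alpha)}$.

Let $\mathcal R_n(f)$ be its sample mean, and put $e=(M+u)/n$. Apply Bernstein's inequality on the net, followed by Young's inequality. With probability at least $1-2\exp(-u)$,

$$|\mathcal R_n(f)-\mathcal R(f)|\le\tfrac12\mathcal R(f)+C\{e^{(1+\alpha)/(2+\alpha)}+e\}$$

for all $f$ in the class. Use $\mathcal R_n(\widehat f)\le\mathcal R_n(f)$ and integrate over $u$. ∎

Put $\epsilon=\epsilon_n$. By (3), $n^{-1/2}\le\epsilon\le Cn^{-c}$. Let $x^J$ be $x$ with all coordinates beyond $J$ set to zero. Lemma A.1 and Assumption 3 give

$$|Q^*(x)-Q^*(x^J)|\le2KC_0J^{-\varrho}.$$

This is at most $\epsilon$ for some power of two $J\le n^C$.

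Apply Theorem 4.3 to the law of $x^J$. We obtain a network $f$ in $x_1,\ldots,x_J$ with $|f-Q^*|\le2\epsilon$ outside an event of probability $e^{-\ell^2}$. Let $f_0$ be $f/\epsilon$, clipped to $[-1,1]$. Outside that event, $f_0=G^*$ wherever $|Q^*|\ge3\epsilon$. Assumption 2 therefore gives $\mathcal R(f_0)\le C\epsilon^{1+\alpha}$.

Moreover, $f_0\in\mathcal F(D,J,S)$ with $D\le\log^Cn$ and

$$S\le H(\epsilon)\log^Cn=n\epsilon^{2+\alpha}\log^Cn\le n.$$

By (F3) and Lemma A.2, the minimizer over this class has expected excess hinge risk at most $\epsilon^{1+\alpha}\log^Cn$.

Finally, condition on $\mathcal I_1$ and apply Lemma A.2 on $\mathcal I_2$ to the $n^3$ candidate classifiers. Their hinge loss is twice their misclassification loss. The additional term is $C(\log n/n)^{(1+\alpha)/(2+\alpha)}$, which is at most $C\epsilon^{1+\alpha}\log n$ because $H(\epsilon)\ge1$. ∎

### A.4 Proof of Theorem 4.1(i)

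Let the modules depend on $x_j$ only through $y_j=\upsilon(x_j)$, where $\upsilon$ is a fixed smooth function equal to $16(x-1/2)^2$ on $[1/4,3/4]$.

Say that $M$ points $y\in[0,1]^{\mathbb N}$ are *shattered at level $\epsilon$* if every pattern of values $\pm\epsilon$ on them is taken by some such $Q\in\mathcal G$. We also require this $Q$ to take the values $1$ and $-1$ at two further fixed points, called anchors.

**Lemma A.3.** *If $M\ge\max(2,n\epsilon^{2+\alpha})$ points are shattered at a level $\epsilon\le1$, the minimax excess risk is at least $c\epsilon^{1+\alpha}$.*

*Proof.* We use Assouad's method, as in [1]. Put $\bar\epsilon=\tanh(\epsilon/2)\in[\epsilon/3,\epsilon/2]$. Form $M'=\lfloor M/2\rfloor$ pairs of points. Give each pair mass $\bar\epsilon^\alpha/(8M')$, divided equally between its points, and divide the remaining mass equally between the anchors.

Draw $y$ from this law, and set $x_j=1/2\pm\sqrt{y_j}/4$ with independent fair signs. Then $|\xi_j|\le\tau_j$, so $X\in L^2$. For $\omega\in\{\pm1\}^{M'}$, choose $Q_\omega$ with values $(\omega_i\epsilon,-\omega_i\epsilon)$ on the $i$th pair, and let $\mathbb E(Y\mid X)=\tanh(Q_\omega/2)$.

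The label is uniform, so $Q^*=Q_\omega$. Assumption 2 holds because $C_0\ge3^\alpha$. The random signs make the scores centered and uncorrelated in both populations.

If two sign vectors differ in one place, the Kullback–Leibler divergence between the samples is $n\epsilon\bar\epsilon^{1+\alpha}/(8M')\le3/16$. Their total variation distance is thus below $1/2$. For any classifier, the excess risks on that pair under the two laws sum to $\bar\epsilon^{1+\alpha}/(8M')$. Averaging over $\omega$ and summing over the pairs gives the bound $\bar\epsilon^{1+\alpha}/32$. ∎

We also need a classical fact of Kashin type.

**Lemma A.4.** *There is a universal $c_*>0$ such that, for every $m$, some $\lceil c_*m\rceil\times m$ matrix $E$ of signs maps $[-1,1]^m$ onto a set containing the centered Euclidean ball of radius $c_*m$.*

*Proof.* By duality, it suffices that $\|E^\top u\|_1\ge c_*m$ for all unit vectors $u$. If $c_*m\le1$, take a row of ones. Otherwise take independent fair signs.

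For fixed $u$, the Paley–Zygmund inequality shows that each coordinate of $E^\top u$ has modulus at least $1/2$ with probability at least $3/16$. Hence $\|E^\top u\|_1\ge c_1m$ except with probability $e^{-c_1m}$. Also, $\|E\|\le C_2\sqrt m$ with probability above $1/2$ [19, Theorem 4.4.5]. The sphere has a $c_1/(2C_2)$-net with at most $C^{2c_*m}$ points. For small $c_*$, a union bound over this net finishes the proof. ∎

**Selecting modules.** Fix $m$ with $w_{(m)}>0$. There are between $m/2$ and $m$ modules other than $o$ that we can choose with influence at least $cw_{(m)}$. For $m=1$, use a child of $o$.

Color all modules, and all scores other than the designated ones, independently and uniformly with $0,\ldots,t-1$. Call a module good if it has color $0$ and its $t-1$ undesignated arguments have colors $1,\ldots,t-1$ in order. This has probability $t^{-t}$. Some coloring therefore yields a set $U$ of good modules among those chosen, with $cm\le|U|\le m$. No child of a member of $U$ belongs to $U$.

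Let $\zeta_0$ denote the $y$-value of a module's own score. For $v\in U$, let $\zeta_l$ be its argument of color $l$, which is either a $y$-value or the output of a child.

**Defining the modules.** We use two fixed smooth functions.

- The function $\chi$ is bounded, has bounded derivatives, and satisfies $|\chi'|\le1$ and $\chi(z)=z$ for $|z|\le\Lambda+2$.
- The function $\Phi$ is supported in $(0,1)$, equals one on $[1/4,3/4]$, and is monotone on either side of that interval.

For an even integer $T\ge2$ and a small constant $c_0$, put

$$\Phi_i(z)=\Phi(Tz-i)\quad(0\le i<T),\qquad\Gamma(z)=\int_{-\infty}^z\sum_i|\Phi_i'|,\qquad h=c_0T^{-\beta}.$$

For $v\notin U$, set

$$g_v=\sum_ua_{vu}\chi(z_u)+(\Lambda+1)^2(2\zeta_0-1).$$

For $v\in U$, set

$$
g_v=\sum_{u\in{\rm ch}(v)}\{a_{vu}\chi(z_u)-h\Gamma(z_u)\}
+h\sum_{\mathbf i}\vartheta_{v\mathbf i}\{\Phi_{i_0}(\zeta_0)-\Phi_{i_0+1}(\zeta_0)\}\prod_{l=1}^{t-1}\Phi_{i_l}(\zeta_l).
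$$

Here $|\vartheta_{v\mathbf i}|\le1$, and $\mathbf i$ ranges over the $T^t/2$ elements of $\{0,\ldots,T-1\}^t$ with $i_0$ even.

The function $\Gamma$ is smooth, $0\le\Gamma\le2T$, and its $k$th derivative is $O(T^k)$. All Hölder norms are therefore at most some $K_0(t,\beta,\Lambda)$. For $v\in U$ and $z_u\in[0,1]$, the derivative $\partial_ug_v$ lies in $[a_{vu}-2h\Gamma'(z_u),a_{vu}]$. In all other cases it equals $a_{vu}\chi'(z_u)$. Thus $|\partial_ug_v|\le a_{vu}$ when $c_0$ is small.

**Choosing the points.** Take $E$ from Lemma A.4, with columns indexed by $U$. For each $\mathbf i$ and each row $j$ of $E$, define a point as follows.

- Scores of color $l\ge1$ have $y$-value $(i_l+1/2)/T$, and scores of color $0$ have $y$-value zero.
- The own score of $v\in U$ has $y$-value $(i_0+1/2)/T$ if $E_{jv}=1$, and $(i_0+3/2)/T$ otherwise.
- The remaining own scores are chosen to produce prescribed outputs when $\vartheta=0$. A child of a member of $U$ is to output $(i_l+1/2)/T$, where $l$ is its color. Every other module outside $U$, including $o$, is to output zero.

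The last choice is possible. Indeed, the prescribed values determine the outputs in $U$, and these have modulus at most $\Lambda+1$. Each equation outside $U$ can then be solved for its own $\zeta_0\in[0,1]$. Call the resulting solution $z^0$.

For general $\vartheta$, put $e_v=h\vartheta_{v\mathbf i}E_{jv}$ on $U$ and $e_v=0$ elsewhere. Then $|We|\le\Lambda h\le1/(4T)$. Adding $We$ to $z^0$ thus keeps every argument in a region where $\chi$ is the identity and $\Gamma$ and the $\Phi_i$ are constant. Hence $z^0+We$ solves (2), and at this point

$$Q=h\sum_{v\in U}w_v\vartheta_{v\mathbf i}E_{jv}.$$

The anchors are constructed in the same way, with $\zeta_0=0$ on $U$ and with $\pm1$ prescribed at $o$.

Use the first $k\le\lceil c_*|U|\rceil$ rows, and apply Lemma A.4 separately for each $\mathbf i$. It follows that $kT^t/2$ points are shattered at every level up to

$$cT^{-\beta}mw_{(m)}/\sqrt k.$$

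**Conclusion.** Choose $m$ such that $y=\sqrt m\,w_{(m)}/\epsilon_n$ satisfies $m\varphi(y)\ge H(\epsilon_n)/2\ge1/2$.

- If $y>1$, take $k=\lceil c_*|U|\rceil$ and $T=2\lceil y^{1/\beta}\rceil$.
- If $y\le1$, take $k=\min\{\lceil c_*|U|\rceil,\lceil my^2\rceil\}$ and $T=2$.

In both cases, at least $\max\{2,cH(\epsilon_n)\}$ points are shattered at every level up to $c\epsilon_n$. Since $H(\epsilon_n)=n\epsilon_n^{2+\alpha}$, Lemma A.3 applies at a sufficiently small constant multiple of $\epsilon_n$. ∎

### A.5 Proofs of Corollary 4.2 and Proposition 4.4

*Corollary 4.2.* Part (i) follows from (3). In part (ii), stability forces $s>1$. Put $m_*=\epsilon^{-1/(s-1/2)}$. For $m\le m_*$, the $m$th term of $H$ has order $m^{1-\gamma(s-1/2)}\epsilon^{-\gamma}$, which is monotone in $m$. For $m\ge m_*$, it has order $m^{2-2s}\epsilon^{-2}$, which decreases. Thus $H(\epsilon)\asymp\epsilon^{-\gamma}+\epsilon^{-1/(s-1/2)}$, and (1) follows. ∎

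*Proposition 4.4(i).* Write $x_v$ for the own score of $v$, and take $g_v=\sum_ua_{vu}\chi(z_u)+\vartheta_v(2x_v-1)$ with $|\vartheta_v|\le1$. Then $Q=\sum_vw_v\vartheta_v(2x_v-1)$. Two such functions are at uniform distance $\sum_vw_v|\vartheta_v-\vartheta_v'|$.

For $m\ge8$, the Varshamov–Gilbert bound [18, Lemma 2.9] gives at least $2^{m/8}$ vectors in $\{\pm1\}^m$ at pairwise Hamming distance at least $m/8$. Placed on the $m$ most influential modules, they give functions separated by $cm^{1-s}$.

*Proposition 4.4(ii).* The row sums of $W$ equal $\sum_k(ab)^k$, which proves the first claim. Let $ab\ge1$ and fix $M$. At depth $k\le M+1$, take $g_v=b^{-1}\sum_u\chi(z_u)+\omega_k\zeta_0$ with $\omega_k=\pm1$, and let all deeper modules vanish. At the point where the scores of depth $k$ have $y$-value one and all others have $y$-value zero, $Q=\omega_k$. Reserving two depths for the anchors, we have shattered $M$ points at level one. Apply Lemma A.3 with $M=n+1$.

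*Proposition 4.4(iii).* Choose $s'>s$ and an integer $k\ge2$ such that $b=8k$ and $a=k/(2b^{s'})$ satisfy $\log k/\log(1/a)\ge\kappa$. This is possible because the ratio tends to $1/(s'-1)$ as $k\to\infty$.

By the Varshamov–Gilbert bound, there are words $c(\omega)\in\{\pm1\}^b$, indexed by $\omega\in\{\pm1\}^k$, at pairwise $\ell^1$ distance at least $2k$. For $0\le i<k$, mollify

$$z\mapsto\sum_\omega\omega_i\min\big\{1,\big(\tfrac32-\tfrac2k\|z-c(\omega)\|_1\big)_+\big\}.$$

The summands have disjoint supports and are constant near the words. We obtain smooth functions $d_i$ with $d_i(c(\omega))=\omega_i$ and $|\partial_ud_i|\le2/k$.

Consider a $b$-ary tree of height $j$ with gains $2/k$ and constant leaves $\pm1$. Let its internal modules be $\sum_i\Phi(k\zeta_0-i)d_i(z)$. Choosing one value $\zeta_0=(i+1/2)/k$ for each level defines $k^j$ points.

The tree realizes every sign pattern on these points, by induction on $j$. Indeed, for each choice of indices on the lower levels, encode the $k$ desired signs as a word. Then require each child to output its own letter of that word.

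Now take an infinite chain of modules with gains $a$, starting at $o$. For each $j\ge1$, hang the tree of height $j$, with gain one, from the module at distance $j$ from $o$. A module at depth $i$ of that tree has influence $a^j(2/k)^i=b^{-s'j}(k/2)^{j-i}$. Hence

$$\sum_vw_v^{1/s}\le C\sum_j(j+1)b^{j(1-s'/s)}<\infty,$$

and $w_{(m)}\le Cm^{-s}$. The architecture is unstable because $2b/k=16$.

Keep only the $j$th tree, and use linear modules on the chain above it. This shatters $k^j$ points at every level up to $a^j$. For the anchors, set $\zeta_0=0$ at the top of the tree and use the own score of $o$. Thus, for small $\epsilon$, at least $\epsilon^{-\kappa}/k$ points are shattered at level $\epsilon$. Lemma A.3 with $\epsilon=(kn)^{-1/(2+\alpha+\kappa)}$ completes the proof. ∎
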